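# Identification of per-protocol effects under arbitrary control selection: the limit of long exposure histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal interpretation of a case-control study usually rests on controls being selected independently of exposure. In this paper, we let the choice of controls and of their index dates depend in an unknown way on anything, including past and future exposure. We keep sequential exchangeability, bounded inverse probability weights and a representative case series, and study per-protocol risk ratios in a sequence of short target trials. Under regularity conditions on the observed distributions, we obtain three kinds of results.

First, if weights are derived from the controls' entire histories, the bias of the pooled log risk ratio is at most of order $\sqrt{(1+\log(1/\gamma))/m}$, and this order is attained. Here $\gamma$ is the participation rate and $m$ is an observable measure of how many trials a control's history covers. Second, for survivor sampling we determine the identified set. With open-ended follow-up, the trial-specific log risk ratios are identified exactly up to a square-summable sequence. With long finite follow-up and a lower bound on $\gamma$, the leading-order width of the identified interval is given by the inverse Mills ratio. Third, given a lower bound on the cumulative risk, we find a necessary and sufficient condition for the cases alone to identify the pooled effect in the limit.

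## 1 Introduction

A basic principle of case-control research is that controls should represent the exposure distribution of the population from which the cases arose (Wacholder et al., 1992). The principle is hard to honour. Hospital patients, volunteers and people who agree to an interview may differ from that population in precisely the exposure under study.

Penning de Vries and Groenwold (2021) showed how intention-to-treat and per-protocol effects of a time-varying exposure can be identified under the common sampling schemes. Each of their results assumes some form of independence between control selection and exposure. Graphical results on recovering odds ratios likewise require conditional independences that involve selection (Didelez et al., 2010; Bareinboim and Pearl, 2012). Where identification fails, bounds have been derived for point exposures (Smith and VanderWeele, 2019; Jun and Lee, 2020; Gabriel et al., 2022).

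A time-varying exposure offers something that a point exposure does not. A person is selected once, but may start and stop exposure many times. We show that selection can distort the probabilities of these successive decisions only by a limited total amount, which does not grow with the length of follow-up. An effect that is averaged over many decisions therefore inherits little bias, whatever the selection mechanism.

In this paper, we work out what follows for per-protocol risk ratios when confounders are measured, weights are bounded and cases are representative. We give a bias bound that covers every sampling scheme. Under further regularity conditions, we determine the identified set for survivor sampling and characterise when controls can be omitted in the limit.

The mathematical ideas have precedents. That conditioning on an event changes one-step predictions by a finite total amount underlies the theorems of Kakutani (1948), Blackwell and Dubins (1962) and Kabanov et al. (1977). Gossner (2011) uses an entropy version, and related estimates for random times occur in the theory of enlarged filtrations (Jeulin and Yor, 1985). The Gaussian constant in our sharp interval is the one found by Mertens and Zamir (1977) for the maximal variation of a bounded martingale, and our upper bound follows the central limit approach of De Meyer (1998). To our knowledge, the consequences for case-control studies, and the constructions showing that they are sharp, are new.

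## 2 Preliminaries

### 2.1 Identification and partial identification

The identified set of an estimand consists of all values that agree with the available data distribution and the assumptions. If the set is a single point, the estimand is identified. If its diameter tends to zero along a sequence of data distributions, we say that the estimand is identified in the limit. Sampling variability plays no part in these definitions.

### 2.2 Set-up of underlying cohort study

Follow-up is divided into periods $k=0,\dots,K-1$. In period $k$, an event-free individual has covariates $L_k$, then takes exposure level $A_k\in\{0,1\}$, and may then sustain the event. Covariates take finitely many values and may be affected by earlier exposure. We write $H_k=(L_0,A_0,\dots,A_{k-1},L_k)$ for the history and $J$ for the period of the event, with $J=\infty$ if there is none. The cumulative risk is $\pi=\Pr(J<\infty)>0$, and the propensity scores are

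$$e_k=\Pr(A_k=1\mid H_k,J\ge k).$$

For any function $g_k$ of $H_k$ with values in $[0,1]$, we put $g_{k,1}=g_k$ and $g_{k,0}=1-g_k$.

### 2.3 Causal contrasts

We consider a sequence of target trials, as in sequential trial emulation (Hernán et al., 2008; Ke et al., 2026). Trial $s$ occupies a finite block $I_s$ of consecutive periods that starts at $k_s$, and the blocks are disjoint. It enrols those who are event-free at $k_s$ and meet an eligibility criterion $E_s\in\{0,1\}$ determined by $H_{k_s}$. Protocol $a$ sets exposure to $a$ throughout $I_s$.

Let $R_{s,a}$ be the probability that a cohort member is enrolled in trial $s$ and would sustain the event during $I_s$ under protocol $a$. With $R_a=\sum_sR_{s,a}$, the trial-specific and pooled log risk ratios are

$$\theta_s=\log\frac{R_{s,1}}{R_{s,0}},\qquad \theta=\log\frac{R_1}{R_0}.$$

Effects may vary between individuals and over time. A single block that covers all of follow-up gives the always-versus-never contrast.

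Let $C$ be the distribution of $(J,H_J,A_J)$ among cases. For candidate propensity scores $g=(g_k)$, define the weights

$$W_{s,a}(g)=I(J\in I_s)\,E_s\prod_{j=k_s}^{J}\frac{I(A_j=a)}{g_{j,a}}.$$

Under consistency, sequential exchangeability and positivity (Appendix A),

$$R_{s,a}=\pi\,\mathbb E_C[W_{s,a}(e)].\tag{1}$$

The factor $\pi$ cancels from risk ratios. Controls are thus needed only to learn the propensity scores (cf. Robins, 1999).

### 2.4 Case-control sampling

We assume that $C$ is available. Control selection is described by a variable $N\le J$. An individual with $N=k\ge0$ would provide a record $(H_k,A_k)$ with index period $k$, and an individual with $N=-1$ would not take part. The controls are a random sample of those with $N\ge0$, and $Q$ denotes the distribution of their records. No restriction is placed on how $N$ depends on exposures, covariates, outcomes or unmeasured variables.

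We call $\gamma=\Pr(N\ge0)>0$ the participation rate. It is not the sampling fraction, because random subsampling leaves $Q$ unchanged. If people are sampled with unequal probabilities, $\gamma$ may be taken as the ratio of the average probability to the largest.

From $Q$ we obtain

$$q_k=Q(A_k=1\mid H_k,N\ge k),$$

with $q_k=1/2$ for histories that never occur in the records. Thus $q_k$ uses every record that covers period $k$, including those with a later index period.

## 3 Case-control studies with arbitrarily selected controls

Table 1 lists our results, and Appendices B and C contain the formal statements and proofs. The strategy is the same throughout. We derive $q$ from the records, compute the weighted case frequencies $\Psi_{s,a}=\mathbb E_C[W_{s,a}(q)]$ and $\Psi_a=\sum_s\Psi_{s,a}$, and form

$$\theta_s^*=\log(\Psi_{s,1}/\Psi_{s,0}),\qquad\theta^*=\log(\Psi_1/\Psi_0).$$

**Table 1.** Results under unrestricted selection. All rows assume consistency, sequential exchangeability, positivity and representative cases. R1–R5 are conditions on the observed distributions (Appendix A).

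| Sampling scheme | Estimand | Further assumptions | Result |
|---|---|---|---|
| Any | $\theta$ | Bounded weights; R4 | Bias at most of order $\sqrt{(1+\log(1/\gamma))/m}$ (Theorem 1) |
| Survivor, open-ended follow-up | $(\theta_s)$ | R1–R3; propensities bounded away from 0 and 1 | Identified set is exactly $(\theta_s^*)+\ell^2$ (Theorem 2) |
| Survivor, $K\to\infty$ | $\theta$ | R1, R2, R4, R5; bounded propensities; $\gamma\ge\gamma_0$; stable variance | Exact leading-order width (Theorem 3) |
| No controls | $\theta$ | R1, R4; bounded propensities; $\pi\ge\gamma_0$ | Identified in the limit if and only if event times are unpredictable among cases (Theorem 4) |
| No controls | $\theta$ | Bounded weights and within-person hazard ratios; short trials in the first half of follow-up; R4 | Bias bound that does not involve $\log(1/\pi)$ (Theorem 5) |

### 3.1 Any sampling scheme

The protection that a study enjoys is governed by the observable ratio

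$$\eta_k(h)=\frac{C(J\in I_s,\ J\ge k,\ E_s=1,\ H_k=h)}{Q(N\ge k,\ H_k=h)},\qquad k\in I_s.\tag{2}$$

A case has the event in at most one trial, whereas a control's record can cover many. Suppose that the cases are spread evenly over $T$ trials, that a fixed share of records covers each trial, and that no history is much more common among cases than among controls. Then $\eta_k$ is of order $1/T$. When $\eta_k\le1/m$ throughout, we may think of $m$ as the effective number of trials per control.

Suppose also that the true weights are at most $w$ and that the derived weights are truncated at $w$. Theorem 1 then gives

$$\Big|\sqrt{R_a/\pi}-\sqrt{\Psi_a}\Big|\le w\sqrt{\frac{1+\log(1/\gamma)}{m}}.$$

No stationarity, Markov property, homogeneity or rare event assumption is involved. The order in $\gamma$ and $m$ cannot be improved. Nor does the distorted score $q$ have to be modelled. Fitting a propensity model that is correct for the cohort to the selected controls at most doubles the bound (Corollary 1).

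The use of entire histories is essential. Suppose exposures are independent fair coin flips with no effect, index periods are uniformly distributed, and people who are unexposed in their index period are twice as likely to take part. Comparing cases and controls in their index periods gives an odds ratio of 2 for every $K$. In contrast, $q_k=1/2-1/\{6(K-k)\}$, which is close to the true value except near the end of follow-up.

### 3.2 Survivor sampling with open-ended follow-up

Under survivor sampling, controls remain event-free and provide complete records. Which survivors take part is still arbitrary. Suppose that trials have bounded length, that propensity scores are bounded away from 0 and 1, and that cases and controls overlap in each trial (R1–R3). Then $\sum_s(\theta_s-\theta_s^*)^2$ has a bound that does not depend on the number of trials. Selection can therefore seriously distort only a limited number of them.

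The statement becomes exact in the idealised setting $K=\infty$, with a positive fraction of the cohort remaining event-free. Even if nothing is known about $\gamma$, the data determine $(\theta_s)$ up to a square-summable sequence, and every such sequence is possible (Theorem 2). No single $\theta_s$ is identified, but their long-run average is identified whenever it exists. If the effect is the same in all trials, it equals $\lim_s\theta_s^*$.

### 3.3 Survivor sampling with finite follow-up

Now suppose it is known that $\gamma\ge\gamma_0$. Let $\sigma$ be the standard deviation of a single control's contribution to the influence function of $\theta^*$. Assume the conditions in the third row of Table 1, with the conditional variance of that contribution nearly the same for all controls. As $K\to\infty$, the identified set is then an interval with endpoints

$$\theta^*\pm\sigma\left\{\frac{\varphi(\Phi^{-1}(\gamma_0))}{\gamma_0}+o(1)\right\},$$

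where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Theorem 3 also allows the variance to differ between baseline strata.

To illustrate, suppose that each period is a trial, that event times are uniform, and that exposures look like independent fair coin flips in both cases and controls. Then $\sigma=2/\sqrt K$. With one period and $\gamma_0=1/2$, the risk ratio can lie anywhere between $1/3$ and $3$. With 365 periods, the leading term of the formula allows a factor of 1.09 in either direction. For $\gamma_0=0.01$, it allows a factor of 1.32.

## 4 Studies without controls

Because selection may depend on the outcome, the records may be those of the cases themselves. We then have $N=J$ for cases, $N=-1$ for everyone else, and $\gamma=\pi$. The strategy amounts to analysing the case series as though it were a cohort. For an eligible individual, the ratio (2) becomes the probability of having the event in the current trial, given the history and given that the event occurs eventually.

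Assume bounded propensity scores, R1, R4 and a fixed lower bound on $\pi$. Then the cases identify $\theta$ in the limit if and only if this probability becomes small, during the trial in which their event occurs, for all but a vanishing share of protocol-adherent cases (Theorem 4). The condition concerns only the distribution of the cases.

The rarity of the event enters the bias bound through $\log(1/\pi)$. If each individual's hazard varies by at most a factor $B$, this term can be replaced by $\log B$, however much the hazard varies between individuals (Theorem 5).

## 5 Discussion

This paper shows that, for short per-protocol effects pooled over long follow-up, the length of exposure histories can substitute for valid control selection. The results suggest deriving weights from all recorded periods of the controls. Doing so conditions on survival until the index date and is generally inexact even under ideal sampling. That conditioning is, however, just one of the forms of selection that Theorem 1 covers.

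Using cases as their own reference has a long history (Prentice et al., 1984; Maclure, 1991), as does using later cases to account for exposure trends (Wang et al., 2011). The formal analysis of the case-crossover design by Shahn et al. (2023) assumes transient and constant effects, a rare outcome, no exposure trends and no post-baseline confounding. Theorems 4 and 5 need none of these as such, although their bounds are informative only when the risk per trial is small. On the other hand, the case-crossover design allows unmeasured baseline confounders, and we do not. Blackwell and Yamauchi (2021) use long treatment histories to address such confounders in cohort data.

Several limitations should be kept in mind. The protection requires many exposure decisions per person, so it is of little help for a treatment that is started once and never stopped. A single always-versus-never trial is covered only under an added assumption, such as a stable propensity score together with records that are much longer than the trial (Corollary 1). Selective recruitment of cases and errors in recalled histories are not addressed. Bounds on the true weights and on $\gamma$ must come from outside the study, and we do not claim that the dependence on $w$ is optimal. Finally, the exact constant is established for survivor sampling only. Its counterparts for other schemes, and estimation from finite samples, are left for future work.

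# Supplementary material

## Appendix A: Notation and set-up

Follow-up is finite unless stated otherwise. For individuals enrolled in trial $s$, let $J^{s,a}\in I_s\cup\{\infty\}$ be the period of the event under protocol $a$, where $\infty$ means no event during the trial. The next three conditions are assumed throughout, for all $s$, $a$ and $j\in I_s$.

**Consistency.** If $J\ge j$ and $A_{k_s}=\dots=A_j=a$, then $J^{s,a}\ge j$, and $J^{s,a}=j$ if and only if $J=j$.

**Sequential exchangeability.** Among enrolled individuals with $J\ge j$ who have followed protocol $a$ before period $j$, $J^{s,a}$ is independent of $A_j$ given $H_j$.

**Positivity.** For these individuals, $e_{j,a}>0$.

To verify (1), fix $t\in I_s$. Put $M_{k_s-1}=E_sI(J\ge k_s)$ and

$$M_j=E_sI(J\ge j)\prod_{i=k_s}^j\frac{I(A_i=a)}{e_{i,a}},\qquad k_s\le j\le t.$$

Exchangeability and positivity give $\mathbb E[M_jI(J^{s,a}=t)]=\mathbb E[M_{j-1}I(J\ge j)I(J^{s,a}=t)]$. By consistency, the factor $I(J\ge j)$ can be dropped. Iterating, and using consistency once more, we find that $\mathbb E[M_tI(J=t)]=\Pr(J\ge k_s,E_s=1,J^{s,a}=t)$. Summing over $t$ gives (1).

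Any distribution of histories and event times can be equipped with counterfactuals that satisfy consistency and exchangeability. It suffices to generate each variable from its conditional distribution using independent uniform errors. In the constructions below, we therefore specify only the factual distribution and compute effects from (1).

**Further notation.** In (2), we take $0/0=0$, and we set $\eta_k=0$ outside the trials. Consider a case who was enrolled in the trial $s$ in which the event occurred and who followed one of its protocols until the event. For such a case, let

$$\eta^*=\max_{k_s\le k\le J}\eta_k(H_k).$$

For other cases, let $\eta^*=0$. We write $\mathrm{kl}(u,v)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $u$ and $v$, and put

$$D(g)=\mathbb E_Q\sum_{k\le N}\mathrm{kl}(q_k,g_k).$$

Survivor sampling means that every selected individual has $J=\infty$ and a record of all periods.

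**Regularity conditions.** The following conditions involve constants $d\ge1$, $0<c\le1/4$ and $B\ge1$. They are assumed only where stated.

- **R1.** Each trial has at most $d$ periods, and $2c\le q_k\le1-2c$.
- **R2.** Records are complete, and $C(J=k,H_k=h,A_k=a)\le B\,C(J=k)\,Q(H_k=h,A_k=a)$ for all $k,h,a$.
- **R3.** $\Psi_{s,a}\ge C(J\in I_s)/B>0$ for all $s,a$.
- **R4.** $\Psi_a\ge1/B$ for $a=0,1$.
- **R5.** $C(J=k)\le B/K$ for all $k$.

Summing R2 over the continuations of a history gives

$$\eta_k\le B\,C(J\in I_s),\qquad k\in I_s.\tag{3}$$

Our first lemma limits the distortion that selection can cause. The second shows which distortions do occur.

**Lemma 1 (Total distortion of propensity scores).** *For every selection variable $N\le J$, and for $K\le\infty$,*

$$D(e)\le1+\log(1/\gamma).$$

*Proof.* First let $K<\infty$. Put

$$p_k=\Pr(N\ge k\mid H_k,J\ge k),\qquad p_k^+=\Pr(N\ge k\mid H_k,A_k,J\ge k).$$

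Both are positive almost surely on $\{N\ge k\}$. On that event, Bayes' rule gives $q_{k,A_k}/e_{k,A_k}=p_k^+/p_k$. Hence

$$D(e)=\mathbb E_Q\sum_{k\le N}\log\frac{p_k^+}{p_k}=\mathbb E_Q\Big[\log\frac1{p_0}+\sum_{k<N}\log\frac{p_k^+}{p_{k+1}}+\log p_N^+\Big].$$

The last term is at most 0. Since $\mathbb E_Q[1/p_0]\le1/\gamma$, Jensen's inequality bounds the expectation of the first by $\log(1/\gamma)$. For the middle term, note that $p_k^+$ is a function of $H_{k+1}$. Therefore

$$\mathbb E\Big[I(N\ge k+1)\frac{p_k^+}{p_{k+1}}\Big]\le\mathbb E[I(J\ge k+1)p_k^+]\le\mathbb E[I(J\ge k)p_k^+]=\Pr(N\ge k).$$

As $\log u\le u-1$, the middle term has expectation at most

$$\frac1\gamma\sum_{k=0}^{K-2}\{\Pr(N\ge k)-\Pr(N\ge k+1)\}\le1.$$

For $K=\infty$, truncate the records at a finite period and use monotone convergence. ∎

**Lemma 2 (Construction of compatible cohorts).** *Let $C$ and $Q$ be given, with $0<q_k<1$. Choose functions $e_k$ of $H_k$ with values in $(0,1)$ and a positive function $x_0$ of $L_0$. Along the records, define*

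$$x_{k+1}=x_k\,\frac{e_{k,A_k}}{q_{k,A_k}},\tag{4}$$

*and put $\gamma=1/\mathbb E_Q[x_0]$.*

*(a) Suppose $Q=C$ and all the $x_k$ are at least 1. Then some cohort has propensity scores $e$, case distribution $C$ and cumulative risk $\pi=\gamma$.*

*(b) Suppose $K\le\infty$, R2 holds, and all the $x_k$ are at least $1+\delta$ for some $\delta>0$. Then some cohort has propensity scores $e$ and case distribution $C$, and admits survivor sampling with participation rate $\gamma$ and record distribution $Q$.*

*Proof.* (a) We define recursively the probability $\nu(h)$ of being event-free with history $h$, starting from $\nu(l_0)=\gamma x_0(l_0)C(L_0=l_0)$. In period $k$, put $\nu(h,a)=\nu(h)e_{k,a}$. Of this mass, let $\gamma C(J=k,H_k=h,A_k=a)$ sustain the event. Distribute the remainder over $L_{k+1}$ according to $C(L_{k+1}=\cdot\mid J>k,H_k=h,A_k=a)$, or arbitrarily if this is undefined.

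Suppose that $\nu(h)\ge\gamma x_kC(J\ge k,H_k=h)$, as holds for $k=0$. By (4),

$$\nu(h,a)\ge\gamma x_{k+1}C(J\ge k,H_k=h,A_k=a).$$

Because $x_{k+1}\ge1$, the remainder is at least $\gamma x_{k+1}C(J>k,H_k=h,A_k=a)$. It is thus nonnegative, and the inequality carries over to period $k+1$. The cases have measure $\gamma C$, as required.

(b) Let $P^\circ$ be the distribution of complete paths with initial probabilities $\gamma x_0(l_0)Q(L_0=l_0)$, the covariate transition probabilities of $Q$, and exposure probabilities $e$. Then

$$P^\circ(H_k=h,A_k=a)=\gamma x_{k+1}Q(H_k=h,A_k=a).$$

Hence $P^\circ\ge\gamma(1+\delta)Q$ on events that involve finitely many periods, and so on all events.

Put $\pi=\gamma\delta/\{B(1+\delta)\}$ and draw a path from $P^\circ$. If its initial segment through period $k$ is $(h,a)$, set $J=k$ with probability

$$\frac{\pi\,C(J=k,H_k=h,A_k=a)}{P^\circ(H_k=h,A_k=a)}.$$

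By R2, these probabilities sum over $k$ to at most $\pi B/\gamma=\delta/(1+\delta)$. Set $J=\infty$ with the remaining probability.

The cases have measure $\pi C$. Given the path, the probability of $J\ge k$ depends only on periods before $k$, so the propensity scores are $e$. The measure of the survivors' paths is at least $P^\circ/(1+\delta)\ge\gamma Q$. Finally, select each survivor with probability equal to the density of $\gamma Q$ with respect to that measure. ∎

## Appendix B: Identification results for studies with controls

### Any sampling scheme

**Theorem 1 (Arbitrary selection for per-protocol effects).** *Suppose that $W_{s,a}(e)\le w$ for all cases and all $s,a$, where $w\ge1$. For any $g$, put $\tilde\Psi_{s,a}=\mathbb E_C[\min\{W_{s,a}(g),w\}]$ and $\tilde\Psi_a=\sum_s\tilde\Psi_{s,a}$. Then, for every $m>0$,*

$$\sum_{s,a}\Big(\sqrt{R_{s,a}/\pi}-\sqrt{\tilde\Psi_{s,a}}\Big)^2\le\varepsilon^2,$$

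*where*

$$\varepsilon^2=\frac{w^2}{m}\Big(\sqrt{1+\log(1/\gamma)}+\sqrt{D(g)}\Big)^2+w\,C(\eta^*>1/m).$$

*For $g=q$, we have $D(g)=0$. If $r=\varepsilon/\min_a\tilde\Psi_a^{1/2}<1$, then*

$$\big|\theta-\log(\tilde\Psi_1/\tilde\Psi_0)\big|\le2\log\frac{1+r}{1-r}.$$

*Proof.* Let $\vartheta(u)=\arccos\sqrt u$. By Jensen's inequality and the bound $\cos t\le\exp(-t^2/2)$ for $|t|\le\pi/2$,

$$\mathrm{kl}(u,v)\ge-2\log\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)=-2\log\cos\{\vartheta(u)-\vartheta(v)\}\ge\{\vartheta(u)-\vartheta(v)\}^2.$$

Put $\Delta_k=|\vartheta(e_{k,a})-\vartheta(g_{k,a})|$, which does not depend on $a$. The triangle inequality through $\vartheta(q_{k,a})$ gives

$$\mathbb E_Q\sum_{k\le N}\Delta_k^2\le\Big(\sqrt{D(e)}+\sqrt{D(g)}\Big)^2.\tag{5}$$

Next, observe that the map $(t_j)\mapsto\prod_j\cos t_j$ is 1-Lipschitz in the Euclidean norm. Its squared gradient is $\sum_j\sin^2t_j\prod_{i\ne j}\cos^2t_i$. This is the probability of exactly one success in independent trials with success probabilities $\sin^2t_j$, and is thus at most 1.

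A case has a nonzero weight for at most one pair $(s,a)$. For that pair, put

$$X=\prod_{j=k_s}^J\sqrt{e_{j,a}},\qquad Y=\max\Big\{\prod_{j=k_s}^J\sqrt{g_{j,a}},\ w^{-1/2}\Big\}.$$

The true weight is $X^{-2}$ and the truncated weight is $Y^{-2}$. Since $X\ge w^{-1/2}$, taking the maximum in $Y$ does not increase its distance from $X$. It follows that

$$(X^{-1}-Y^{-1})^2\le w^2(X-Y)^2\le w^2\sum_{j=k_s}^J\Delta_j^2.$$

We use this bound when $\eta^*\le1/m$, and the trivial bound $w$ otherwise. The reverse triangle inequality in $L^2(C)$, applied for each $(s,a)$, now gives

$$\begin{aligned}\sum_{s,a}\Big(\sqrt{R_{s,a}/\pi}-\sqrt{\tilde\Psi_{s,a}}\Big)^2&\le w^2\,\mathbb E_Q\sum_{k\le N}\eta_kI(\eta_k\le1/m)\Delta_k^2+w\,C(\eta^*>1/m)&&\text{(by (1), (2))}\\&\le\frac{w^2}m\Big(\sqrt{D(e)}+\sqrt{D(g)}\Big)^2+w\,C(\eta^*>1/m)&&\text{(by (5)).}\end{aligned}\tag{6}$$

Lemma 1 yields the first claim. The reverse triangle inequality over $s$ gives $|\sqrt{R_a/\pi}-\tilde\Psi_a^{1/2}|\le\varepsilon$. Thus $R_a/(\pi\tilde\Psi_a)$ lies between $(1-r)^2$ and $(1+r)^2$, which proves the second claim. ∎

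**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) Suppose that $e$ belongs to a class $\mathcal G$ and that $g$ maximises the pooled log-likelihood $\mathbb E_Q\sum_{k\le N}\log g_{k,A_k}$ over $\mathcal G$. Then the first term of $\varepsilon^2$ is at most $4w^2\{1+\log(1/\gamma)\}/m$.*

*(b) Suppose that $e_k$ and $g_k$ depend on $(k,H_k)$ only through a summary $Z_k$. Then Theorem 1 also holds when $\eta^*$ is computed with $\eta_k(H_k)$ replaced by $\bar\eta(Z_k)$, where*

$$\bar\eta(z)=\frac{\sum_s\sum_{k\in I_s}C(J\in I_s,J\ge k,E_s=1,Z_k=z)}{\sum_kQ(N\ge k,Z_k=z)}.$$

*Proof.* In (a), $g$ minimises $D$ over $\mathcal G$, so $D(g)\le D(e)$ and Lemma 1 applies. In (b), $\Delta_k$ is a function of $Z_k$ that does not otherwise depend on $k$. The change from $C$ to $Q$ in (6) can therefore be made after collecting all terms with the same value of $Z_k$. ∎

**Remark to Theorem 1.** The order of the bound is attained, with or without controls. Let $K$ be even, let there be no covariates, and let each period $k<K/2$ be a trial for which everyone is eligible. Under $C$, let $J$ be uniform and, given $J$, let exposures be independent fair coin flips. Let $Q$ be either $C$ or the distribution of $K$ such flips. Then $q_k=1/2$, $\Psi_a=1/2$, $\theta^*=0$ and $\eta_k\le2/K$.

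Suppose that $\lambda=\log(1/\gamma)\in[1,K]$. Put $x_0=1/\gamma$ and $\delta=\sqrt{\lambda/K}/8$. Take $e_k=(1-\delta)/2$ until $\log x_k$ first falls below $\lambda/2$, and $e_k=1/2$ from then on. We always have $x_k\ge(7/8)\exp(1/2)>1$, so Lemma 2 applies.

Under fair coin flips, the increments of $\log x_k$ have conditional mean at least $-\delta^2$ and conditional variance at most $2\delta^2$. Stopping therefore requires the martingale part to fall below $-\lambda/4$. By the Kolmogorov–Doob inequality, this has probability at most $2K\delta^2/(\lambda/4)^2\le1/2$. Hence $R_1/\pi\ge(1+\delta/2)/2$ and $R_0/\pi\le1/2$, so that

$$\theta\ge\frac\delta3=\frac1{24}\sqrt{\frac{\log(1/\gamma)}K}.$$

The choice $e=q$ gives the same data distribution and the same $\gamma$, but $\theta=0$. No other identification strategy can therefore achieve a smaller order in general.

### Survivor sampling

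**Theorem 2 (Survivor sampling for trial-specific effects).** *Suppose R1–R3 hold.*

*(a) Let $K\le\infty$. Every compatible cohort with $c'\le e_k\le1-c'$, where $0<c'\le c$, satisfies*

$$\sum_s(\theta_s-\theta_s^*)^2\le2dB^4(c')^{-4d-2}\{1+\log(1/\gamma)\}.$$

*(b) Let $K=\infty$, with infinitely many trials. Consider all cohorts whose propensity scores are bounded away from 0 and 1, and all survivor sampling mechanisms with $\gamma>0$. The identified set of $(\theta_s)$ is*

$$\Big\{(\theta_s^*+\beta_s):\ \sum_s\beta_s^2<\infty\Big\}.$$

*A function of $(\theta_s)$ is thus identified if and only if it is constant on this set.*

*Proof.* (a) Let $D_s=\sum_{k\in I_s}\mathbb E_Q\,\mathrm{kl}(q_k,e_k)$. For a case with nonzero weight, the mean value theorem gives

$$|W_{s,a}(e)-W_{s,a}(q)|\le(c')^{-d-1}\sum_{j=k_s}^J|e_j-q_j|.$$

By (3), R3 and the inequalities of Pinsker and Cauchy–Schwarz,

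$$\Big|\frac{R_{s,a}}{\pi\Psi_{s,a}}-1\Big|\le(c')^{-d-1}B^2\sum_{k\in I_s}\mathbb E_Q|e_k-q_k|\le(c')^{-d-1}B^2\sqrt{dD_s/2}.$$

The ratio $R_{s,a}/(\pi\Psi_{s,a})$ is at least $(c')^d$, so its logarithm is in absolute value at most $(c')^{-d}$ times this bound. Add the bounds for $a=0,1$, square, sum over $s$ and apply Lemma 1.

(b) Part (a) gives one inclusion. For the other, fix a square-summable sequence $(\beta_s)$ and put $\tau=(\sum_s\beta_s^2)^{1/2}/c$. Choose $y>\tau^2/8$ so large that

$$\frac{\tau^2}{4(y-\tau^2/8)^2}\le\frac{c^d}{2B^2}.\tag{7}$$

We construct $e$ trial by trial. Write $\Lambda_k=\sum_{j<k}\log(e_{j,A_j}/q_{j,A_j})$, and call $H_k$ *active* if $\Lambda_j>-y$ for all $j\le k$. In the first period of trial $s$, and on active histories, set

$$\operatorname{logit}e_{k_s}=\operatorname{logit}q_{k_s}-t_s.$$

In all other situations, set $e_k=q_k$. We show by induction that $t_s$ can be chosen with $|t_s|\le|\beta_s|/c$ so that (1) yields $\theta_s=\theta_s^*+\beta_s$.

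A shift by $t$ in period $k$ changes $\Lambda$ by

$$-t(A_k-q_k)-\log\mathbb E_Q[\exp\{-t(A_k-q_k)\}\mid H_k].$$

The change is at most $|t|$ in absolute value. Its first term is a martingale difference with conditional variance at most $t^2/4$. By Hoeffding's lemma, the logarithm lies in $[0,t^2/8]$.

By the induction hypothesis, the squares of the earlier shifts sum to at most $\tau^2$. The Kolmogorov–Doob inequality and (7) then show that $H_{k_s}$ is inactive with $Q$-probability at most $c^d/(2B^2)$. By (3) and R3,

$$\mathbb E_C[W_{s,a}(q)I(H_{k_s}\text{ inactive})]\le c^{-d}B^2\Psi_{s,a}\,Q(H_{k_s}\text{ inactive})\le\Psi_{s,a}/2.$$

Consequently, the numbers

$$u_a=\mathbb E_C\big[W_{s,a}(q)(1-q_{k_s,a})I(H_{k_s}\text{ active})\big]/\Psi_{s,a}$$

lie in $[c,1)$. A shift by $t$ multiplies an active weight by $1+(1-q_{k_s})(\exp t-1)$ if $a=1$, and by $1+q_{k_s}(\exp(-t)-1)$ if $a=0$. It therefore gives $\theta_s-\theta_s^*=F(t)$, where

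$$F(t)=\log\{1+u_1(\exp t-1)\}-\log\{1+u_0(\exp(-t)-1)\}.$$

We have $F(0)=0$, $F'(t)\ge u_1$ for $t\ge0$ and $F'(t)\ge u_0$ for $t\le0$. Thus $F(t_s)=\beta_s$ has a solution with $|t_s|\le|\beta_s|/c$, which completes the induction.

All shifts are at most $\tau$ in absolute value. Hence $e$ is bounded away from 0 and 1, and $\Lambda_k\ge-y-\tau$ always. With $x_0=2\exp(y+\tau)$, we have $x_k=x_0\exp\Lambda_k\ge2$. Lemma 2(b) provides the required cohort and selection mechanism. ∎

For the next theorem, define, for $k\in I_s$ and $h$ in the support of $Q$,

$$b_k(h)=\frac1{Q(H_k=h)}\,\mathbb E_C\Big[I(J\ge k,H_k=h)\sum_{a=0}^1\frac{W_{s,a}(q)}{\Psi_a\,q_{k,a}}\Big],$$

and let $b_k=0$ otherwise. The derivative of $\theta^*$ with respect to $q_k(h)$ is $-b_k(h)Q(H_k=h)$. One control thus contributes $-\sum_kb_k(A_k-q_k)$ to the influence function of $\theta^*$. This contribution has variance $\sigma^2=\mathbb E_Q[V]/K$, where

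$$V=K\sum_kb_k^2q_k(1-q_k).$$

Finally, let $\psi(x)=x\,\varphi(\Phi^{-1}(1/x))$ for $x>1$, and $\psi(1)=0$.

**Theorem 3 (Survivor sampling for pooled effect).** *Fix $c,d,B$ and $\gamma_0\in(0,1)$. Consider a sequence of pairs $(C,Q)$ with $K\to\infty$ that satisfy R1, R2, R4 and R5. Suppose there is a function $G$ of $L_0$, with values in a fixed set $\{1,\dots,n\}$, such that*

$$Q(G=i)\to\rho_i>0\quad\text{and}\quad V-v_G\to0\text{ in }Q\text{-probability}\tag{stable variance}$$

*for constants $v_i>0$. Let $\Theta$ be the identified set of $\theta$ over all cohorts with $c\le e_k\le1-c$ and all survivor sampling mechanisms with $\gamma\ge\gamma_0$. Then $\Theta$ is an interval with endpoints $\theta^*\pm K^{-1/2}\{\Gamma+o(1)\}$, where*

$$\Gamma=\max\Big\{\sum_i\rho_i\sqrt{v_i}\,\psi(y_i):\ y_i\ge1,\ \sum_i\rho_iy_i\le1/\gamma_0\Big\}.$$

*For $n=1$, $\Gamma=\sqrt{v_1}\,\varphi(\Phi^{-1}(\gamma_0))/\gamma_0$.*

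*Proof.* By Lemma 2(b) with $e=q$ and $x_0=1/\gamma_0$, the set $\Theta$ contains $\theta^*$. A mixture of two compatible distributions of histories, event times and $N$ is again compatible. By (1), its value of $\theta$ is continuous in the mixing proportion. Hence $\Theta$ is an interval.

*Step 1: linearisation.* By (3) and R5, $\eta_k=O(1/K)$ uniformly. By R1 and R4, the same holds for $b_k$. For every compatible cohort, Lemma 1 and Pinsker's inequality give

$$\mathbb E_Q\sum_k(q_k-e_k)^2=O(1).\tag{8}$$

For a product of at most $d$ factors, Taylor's theorem gives

$$\prod_j\frac{q_{j,a}}{e_{j,a}}=1+\sum_j\frac{q_{j,a}-e_{j,a}}{q_{j,a}}+O\Big(\sum_j(q_j-e_j)^2\Big).$$

Multiply by $W_{s,a}(q)/\Psi_a$, take expectations under $C$ and sum over $s$. By (2) and (8), the remainder contributes $O(1/K)$ and the linear term is $O(K^{-1/2})$. Taking logarithms and subtracting the results for the two protocols, we obtain

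$$\theta-\theta^*=\mathbb E_Q\sum_kb_k(q_k-e_k)+O(1/K),\tag{9}$$

uniformly over compatible cohorts.

*Step 2: upper bound.* Take any sequence of compatible cohorts. Let $S=\{N\ge0\}$ and $y_i=1/\Pr(S\mid G=i)$. Then $y_i\ge1$ and $\sum_iQ(G=i)y_i\le1/\gamma_0$. By passing to subsequences, we may assume that the $y_i$ converge. Their limits $\bar y_i$ satisfy the constraints in the definition of $\Gamma$.

In the cohort, the sum

$$Z=\sqrt K\sum_{k<K}I(J\ge k)\,b_k(A_k-e_k)$$

is the final value of a martingale with increments of size $O(K^{-1/2})$. By (9),

$$\sqrt K(\theta-\theta^*)=\sum_iQ(G=i)\,\mathbb E[Z\mid S,G=i]+o(1).$$

The sum of the conditional variances of the increments is $V^e=K\sum_kI(J\ge k)b_k^2e_k(1-e_k)$, which is bounded. By (8), $\mathbb E_Q|V^e-V|=O(K^{-1/2})$.

Now condition on $G=i$ and fix $v>v_i$. Stop the martingale just before its accumulated conditional variance would exceed $v$. Let $\tilde Z$ be the stopped value and $\tilde V\le v$ the accumulated variance. By the stable variance condition, $\Pr(S,Z\ne\tilde Z)\to0$. Since $\mathbb E(Z-\tilde Z)^2$ is bounded and $\Pr(S)$ is bounded away from 0, the Cauchy–Schwarz inequality gives $\mathbb E[Z-\tilde Z\mid S]\to0$.

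Put $Z'=\tilde Z+(v-\tilde V)^{1/2}\xi$, where $\xi$ is standard normal and independent of everything else. Then $\mathbb E[Z'\mid S]=\mathbb E[\tilde Z\mid S]$. Writing $\xi$ as a sum of $K$ independent normal terms of equal variance makes $Z'$ a sum of martingale differences. These satisfy the conditional Lindeberg condition, and their conditional variances add up to $v$. Under these two conditions, the martingale central limit theorem states that $Z'$ converges in distribution to $\sqrt v\,\xi$ (Hall and Heyde, 1980, Section 3.2). Also $\mathbb E[Z'^2]=v$, so $Z'$ is uniformly integrable. For every real $z$,

$$\mathbb E[Z'\mid S]\le z+y_i\,\mathbb E(Z'-z)_+\longrightarrow z+\bar y_i\,\mathbb E(\sqrt v\,\xi-z)_+.$$

The limit equals $\sqrt v\,\psi(\bar y_i)$ at $z=\sqrt v\,\Phi^{-1}(1-1/\bar y_i)$. If $\bar y_i=1$, let $z\to-\infty$ instead. Letting $v\downarrow v_i$ and summing over strata gives $\limsup\sqrt K(\theta-\theta^*)\le\Gamma$. The same argument applies to $-Z$.

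*Step 3: attainment.* Choose $y_i>1$ with $\sum_i\rho_iy_i<1/\gamma_0$. By continuity, such choices come arbitrarily close to attaining $\Gamma$. Set $x_0=y_G$, so that $1/\mathbb E_Q[x_0]\ge\gamma_0$ for large $K$.

Differentiation gives $\psi''(x)=-1/\{x^2\psi(x)\}$. Thus $\psi$ is concave and, being positive on $(1,\infty)$, increasing. For $t<1$ and $x>1$, the functions

$$u(t,x)=\sqrt{1-t}\,\psi(x),\qquad\mu(t,x)=\frac{\psi(x)}{\sqrt{1-t}}$$

satisfy

$$\frac{\partial u}{\partial t}+\frac12\mu^2x^2\frac{\partial^2u}{\partial x^2}=-\mu.\tag{10}$$

Fix $\delta>0$ so small that all $y_i$ lie in $(1+2\delta,1/\delta)$. We work under $Q$, given $G=i$. Let

$$t_k=\frac K{v_i}\sum_{j<k}b_j^2q_j(1-q_j),$$

and write $\mu_k=\mu(t_k,x_k)$. Let $\zeta$ be the first $k$ at which $t_k\ge1-\delta$, $x_k\le1+2\delta$, $x_k\ge1/\delta$ or $k=K$. Define $e_k=q_k$ for $k\ge\zeta$, and

$$e_k=q_k-\mu_k\sqrt{K/v_i}\;b_kq_k(1-q_k)\qquad\text{for }k<\zeta.$$

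For $k<\zeta$, equation (4) becomes

$$x_{k+1}-x_k=-x_k\mu_k\sqrt{K/v_i}\;b_k(A_k-q_k).$$

Hence $x_k$ is a martingale. Its increments are $O(K^{-1/2})$ and have conditional variance $x_k^2\mu_k^2(t_{k+1}-t_k)$, where $t_{k+1}-t_k=O(1/K)$ is determined by $H_k$. For large $K$, we have $c\le e_k\le1-c$, $1+\delta\le x_k\le2/\delta$ and $t_\zeta\le1-\delta/2$. Lemma 2(b) therefore provides a compatible cohort with these propensity scores.

On the compact region just described, $u$ has bounded derivatives of the first three orders. By Taylor's theorem and (10), for $k<\zeta$,

$$\mathbb E_Q[u(t_{k+1},x_{k+1})-u(t_k,x_k)\mid H_k]=-\mu_k(t_{k+1}-t_k)+O(K^{-3/2}).$$

Moreover, $\sqrt K\,b_k(q_k-e_k)=\sqrt{v_i}\,\mu_k(t_{k+1}-t_k)$. Summing over $k<\zeta$ gives

$$\sqrt K\,\mathbb E_Q\Big[\sum_kb_k(q_k-e_k)\,\Big|\,G=i\Big]=\sqrt{v_i}\,\big\{\psi(y_i)-\mathbb E_Q[u(t_\zeta,x_\zeta)\mid G=i]\big\}+o(1).$$

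We bound the last expectation according to the reason for stopping:

- $t_\zeta\ge1-\delta$ contributes at most $\sqrt\delta\,\psi(y_i)$, by Jensen's inequality.
- $x_\zeta\le1+2\delta$ contributes at most $\psi(1+2\delta)$.
- $x_\zeta\ge1/\delta$ contributes at most $\delta y_i\psi(2/\delta)=2y_i\varphi(\Phi^{-1}(\delta/2))$, by Markov's inequality.
- Otherwise $V/v_i=t_K<1-\delta$, which contributes $o(1)$ by the stable variance condition.

The first three bounds tend to 0 with $\delta$. Use (9), let $K\to\infty$ and then $\delta\to0$, and optimise over the $y_i$. This gives $\liminf\sqrt K(\sup\Theta-\theta^*)\ge\Gamma$. Reversing the sign of the perturbation of $q_k$ gives the lower endpoint. ∎

## Appendix C: Identification results for studies without controls

In this appendix, $Q=C$ and $\gamma=\pi$. For $k\in I_s$, the ratio (2) becomes

$$\eta_k=E_s\,C(J\in I_s\mid H_k,J\ge k).$$

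**Theorem 4 (Cases alone for pooled effect).** *Fix $c,d,B$ and $\gamma_0\in(0,1)$. Consider a sequence of case distributions that satisfy R1 and R4. Let $\Theta$ be the identified set of $\theta$ over all cohorts with $c\le e_k\le1-c$ and $\pi\ge\gamma_0$. Then $\theta^*\in\Theta$, and the diameter of $\Theta$ tends to 0 if and only if $\eta^*\to0$ in $C$-probability.*

*Proof.* Lemma 2(a) with $e=q$ and $x_0=1/\gamma_0$ shows that $\theta^*\in\Theta$.

Suppose first that $\eta^*\to0$ in probability. Apply Theorem 1 with $g=q$ and $w=c^{-d}$, so that truncation has no effect. For each fixed $m$, uniformly over compatible cohorts,

$$\varepsilon^2\le w^2\{1+\log(1/\gamma_0)\}/m+o(1).$$

Since $m$ is arbitrary and R4 holds, $\sup_{\theta\in\Theta}|\theta-\theta^*|\to0$.

Conversely, suppose that $C(\eta^*>\tau)\ge\kappa$ along a subsequence, for some $\tau,\kappa>0$. Call period $k$ of a record *marked* if $\eta_k(H_k)>\tau$. The expected number of marked periods in a case's record is at most

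$$\frac1\tau\,\mathbb E_C\sum_{k\le J}\eta_k\le\frac1\tau\sum_s\sum_{k\in I_s}C(J\in I_s)\le\frac d\tau.$$

Let $M=\lceil2d/(\tau\kappa)\rceil$. By Markov's inequality, a fraction of at least $\kappa/2$ of the cases have both $\eta^*>\tau$ and at most $M$ marked periods.

Choose $\delta\in(0,c]$ with $\{1-\delta/(2c)\}^M\ge\gamma_0$. Set $e_k=q_k-\delta$ in the first $M$ marked periods and $e_k=q_k$ elsewhere. This defines $e_k$ as a function of $H_k$ with values in $[c,1-c]$. Starting from $x_0=1/\gamma_0$, each of these changes multiplies $x_k$ by at least $1-\delta/(2c)$. Hence $x_k\ge1$, and Lemma 2(a) provides a compatible cohort.

Replacing $q$ by $e$ lowers no weight for protocol 1 and raises no weight for protocol 0. For each of the cases singled out above, at least one factor of the weight changes by at least $\delta$, and all factors are at least 1. Therefore

$$(R_1/\pi-\Psi_1)+(\Psi_0-R_0/\pi)\ge\delta\kappa/2,$$

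with both differences nonnegative. All four quantities are at most $c^{-d}$. Since $\log(u/v)\ge(u-v)/u$, it follows that $\theta-\theta^*\ge c^d\delta\kappa/2$. This positive constant is the same along the whole subsequence, so the diameter of $\Theta$ does not tend to 0. ∎

**Theorem 5 (Cases alone under bounded within-person hazard ratios).** *Suppose that $W_{s,a}(e)\le w$, with $w\ge1$, and that all trials have at most $d$ periods and lie within the periods $k\le K/2$. Suppose there is a possibly unmeasured baseline variable $\alpha\in(0,\bar\alpha]$ such that, for all $k$,*

$$\Pr(A_k=1\mid H_k,\alpha,J\ge k)=e_k,\qquad\alpha\le\Pr(J=k\mid H_k,A_k,\alpha,J\ge k)\le B\alpha.$$

*Then the conclusions of Theorem 1 hold for $g=q$ with*

$$\varepsilon^2=w^2\,dB\log B\,\Big(\frac2K+\bar\alpha\Big).$$

*Proof.* Given $\alpha$, let $P_\alpha^\circ$ be the distribution of complete paths generated by the covariate transition probabilities of event-free individuals and by the propensity scores $e$. The hazard bounds give

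$$\Pr(J=k,H_k=h,A_k=a\mid\alpha)\le B\alpha(1-\alpha)^kP_\alpha^\circ(H_k=h,A_k=a)$$

and $\Pr(J<\infty\mid\alpha)\ge1-(1-\alpha)^K$.

Define a distribution $C'$ of records as follows. Draw $\alpha$ from its distribution among cases and draw a path from $P_\alpha^\circ$. Independently of the path given $\alpha$, end the record in period $k$ with probability $\alpha(1-\alpha)^k/\{1-(1-\alpha)^K\}$. The two inequalities show that $C\le BC'$, so the Kullback–Leibler divergence of $C$ from $C'$ is at most $\log B$.

Under $C'$, the probability of $A_k=1$ given $H_k$ and a continuing record is $e_k$. Under $C$, it is $q_k$. The chain rule writes the divergence as a sum of nonnegative terms for the covariates, the exposures and the end of the record. The exposure terms add up to $D(e)$. Hence $D(e)\le\log B$.

Next, condition on $H_k$, $\alpha$ and $J\ge k$, where $k\in I_s$. The probability of an event during $I_s$ is at most $dB\alpha$. The probability of an event during the rest of follow-up is at least

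$$1-(1-\alpha)^{K-k}\ge\frac{(K-k)\alpha}{1+(K-k)\alpha}.$$

The ratio of the two is at most $dB\{1/(K-k)+\alpha\}\le dB(2/K+\bar\alpha)$. Averaging over $\alpha$ among the cases with this history shows that $\eta_k$ obeys the same bound. The result follows from (6) with $D(g)=0$ and $1/m=dB(2/K+\bar\alpha)$. ∎
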